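\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\f}{\varphi}
\newcommand{\B}[1]{[#1]}
\newcommand{\D}[1]{\langle #1\rangle}
\newcommand{\DB}[1]{\langle #1]}
\newcommand{\BD}[1]{[#1\rangle}
\newcommand{\nem}{\mathsf{ne}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\so}{\mathsf{s}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\Tree}{\mathit{Tree}}
\newcommand{\Link}{\mathit{Link}}
\newcommand{\mem}[1]{\lVert #1\rVert}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Epistemic Logic of Intensional Groups with Nested Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

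\begin{document}
\maketitle

\begin{abstract}
An intensional group of agents is given by a property whose extension depends on the world. B\'ilkov\'a and Sedl\'ar studied completeness for three kinds of structure on such groups, in three separate logics: union, composition, and closure under intersections. We allow these operations to be nested arbitrarily, over arbitrary accessibility relations, and we add iteration, which yields common knowledge. We give a finitary Hilbert calculus whose derivations use auxiliary names for worlds. It is complete for formulas in which iteration occurs only in ``everyone'' modalities, and strongly complete for iteration-free formulas. With one infinitary rule it is complete for the whole language. The logic lacks the finite model property, but satisfiability is decidable: it is \textsc{2ExpTime}-complete, and \textsc{NExpTime}-complete without iteration. A reflexive version of the finitary calculus replaces the earlier axiomatization of closure under intersections, which we show to be unsound.
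\end{abstract}

\section{Introduction}

We can discuss what the witnesses of an accident believe without knowing who they are. A group of this kind is \emph{intensional}: it has different members in different possible worlds. We may also ask what the witnesses believe about the beliefs of the police, and what would follow if all such higher-order beliefs were pooled. Questions like the last one apply one operation on groups to the result of another.

Grove and Halpern \cite{GH} axiomatized the modalities ``everyone in the group knows'' and ``someone in the group knows'' for intensional groups. B\'ilkov\'a, Christoff and Roy \cite{BCR} gave a neighborhood semantics and added common and distributed knowledge for unstructured group names. Humml and Schr\"oder \cite{HS} treat common knowledge of structured but rigid groups, and Shi \cite{Shi} nests common and distributed knowledge of fixed agents.

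Our starting point is the work of B\'ilkov\'a and Sedl\'ar \cite{BS}, where intensional groups form an algebra. Their general completeness theorem \cite[Theorem~1]{BS} leaves the operations uninterpreted. Their Theorems~3--5 concern three interpreted signatures: union $\{0,+\}$, composition $\{1,\cdot\}$, and union with closure under intersections $\{0,+,{}^\cap\}$. Composition is not combined with the other operations, decidability is not addressed, and common knowledge is left for further work.

The closest technical relatives are dynamic logics. Without ${}^\cap$, our language resembles Peleg's concurrent dynamic logic \cite{Pel} in the version axiomatized by Goldblatt \cite{Gol92}. Intersections of neighborhoods, without composition, are studied in \cite{VK}. For Propositional Dynamic Logic (PDL) with intersection, Balbiani and Vakarelov \cite{BV} axiomatize the iteration-free fragment using special rules, and satisfiability for the full logic is \textsc{2ExpTime}-complete \cite{Dan,LL}; see \cite{GLL,FFP} for extensions. In those logics two worlds are related when some finite pattern of paths joins them. Here the intersection of a composite group consists of the worlds that can be reached through \emph{every} member of the first group, so a universal quantifier stands between the two endpoints.

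In this paper we extend the completeness theory of \cite{BS} to the union of its three signatures together with iteration (Section~\ref{sec:semantics}). Our calculus is finitary, except for one rule needed only when iteration occurs in a ``someone'' modality. It uses names and a witness rule, which we take from hybrid logic \cite{PT,GG,SP} (Subsection~\ref{sec:named}). The main new tool is a class of tree-like models in which intersections are confined to a bounded region (Subsection~\ref{sec:trees}). These models justify the infinitary rule and lead to decision procedures. Section~\ref{sec:cases} corrects Theorem~5 of \cite{BS} and determines the complexity of the logic with and without iteration.

\section{Frame semantics for nested operations}\label{sec:semantics}

We work with the signature $\Sigma=\{0,1,+,\cdot,{}^\cap,{}^*\}$. All operations except the last are those of \cite{BS}.

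\begin{definition}[\bfseries Standard frame]
A \emph{relational frame} is $(W,R,\mathbf G)$, where $W\neq\emptyset$, $R$ is a set of binary relations on $W$, and $\mathbf G$ is a $\Sigma$-algebra of functions $W\to 2^R$, called groups. A \emph{variant} of a group $g$ is a relation $s$ such that, for each $u$, we have $s(u)=q(u)$ for some $q\in g(u)$ if $g(u)\neq\emptyset$, and $s(u)=\emptyset$ otherwise. The frame is \emph{standard} if
\begin{gather*}
0(w)=\emptyset,\qquad 1(w)=\{\mathrm{id}_W\},\qquad (f+g)(w)=f(w)\cup g(w),\\
(f\cdot g)(w)=\{r\circ s\mid r\in f(w),\ s\text{ a variant of }g\},\\
f^\cap(w)=\{r\in R\mid r(w)=\textstyle\bigcap_{q\in X}q(w)\text{ for some }\emptyset\neq X\subseteq f(w)\},
\end{gather*}
every intersection in the last line is $r(w)$ for some $r\in R$, and $f^*$ is the pointwise least function $g:W\to 2^{2^{W\times W}}$ with $1+f\cdot g\subseteq g$.
\end{definition}

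The map $g\mapsto 1+f\cdot g$ is monotone on the functions that include $1$. So $f^*$ is the limit of the transfinite sequence $g_0=1$, $g_{\xi+1}=1+f\cdot g_\xi$, with unions at limit stages.

\begin{definition}[\bfseries Language]
Terms and formulas are built from countably many group variables $a$ and propositional variables $p$:
\[
\alpha::=a\mid 0\mid 1\mid\alpha+\alpha\mid\alpha\cdot\alpha\mid\alpha^\cap\mid\alpha^*
\qquad
\f::=p\mid\neg\f\mid\f\land\f\mid\B{\alpha}\f\mid\DB{\alpha}\f .
\]
We put $\D{\alpha}\f=\neg\B{\alpha}\neg\f$, $\BD{\alpha}\f=\neg\DB{\alpha}\neg\f$ and $\nem(\alpha)=\DB{\alpha}\top$. A term or formula is \emph{star-free} if it does not contain ${}^*$. A \emph{CK-formula} is a formula in which the index of every modality $\DB{\alpha}$ is star-free.
\end{definition}

An interpretation on a standard frame assigns groups to group variables and subsets of $W$ to propositional variables, and extends homomorphically to terms. The \emph{neighborhoods} of $w$ for $\alpha$ are the members of $\nu_\alpha(w)=\{r(w)\mid r\in\sem{\alpha}(w)\}$. The modalities ``everyone'' and ``someone'' are interpreted by
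\[
\sem{\B{\alpha}\f}=\{w\mid\forall X\in\nu_\alpha(w)\ X\subseteq\sem{\f}\},\qquad
\sem{\DB{\alpha}\f}=\{w\mid\exists X\in\nu_\alpha(w)\ X\subseteq\sem{\f}\}.
\]
The functions $\nu_\alpha$ are determined by the functions $\nu_a$. Every choice of functions $\nu_a:W\to2^{2^W}$ occurs: let $R$ contain all relations, let $\mathbf G$ contain all groups, and put $\sem{a}(w)=\{r\mid r(w)\in\nu_a(w)\}$. We therefore specify a \emph{model} by giving $W$, the $\nu_a$ and a valuation. Validity and satisfiability refer to all models unless we say otherwise.

We write
\begin{gather*}
N_\alpha=\{w\mid\nu_\alpha(w)\neq\emptyset\},\qquad U_\alpha=\{(w,v)\mid v\in\textstyle\bigcup\nu_\alpha(w)\},\\
\dd_\alpha(P)=\{w\mid\forall X\in\nu_\alpha(w)\ X\cap P\neq\emptyset\},\qquad \so_\alpha(P)=W\setminus\dd_\alpha(W\setminus P).
\end{gather*}
Thus $\B{\alpha}$ is the box of $U_\alpha$, while $\dd_\alpha$ and $\so_\alpha$ interpret $\BD{\alpha}$ and $\DB{\alpha}$.

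\begin{lemma}[\bfseries Laws of the operations]\label{lem:laws}
The following identities hold in every model.
\[
\begin{array}{c|c|c|l}
\gamma&N_\gamma&U_\gamma&\dd_\gamma(P)\\\hline
0&\emptyset&\emptyset&W\\
1&W&\mathrm{id}_W&P\\
\alpha+\beta&N_\alpha\cup N_\beta&U_\alpha\cup U_\beta&\dd_\alpha(P)\cap\dd_\beta(P)\\
\alpha\cdot\beta&N_\alpha&U_\alpha\circ U_\beta&\dd_\alpha(N_\beta\cap\dd_\beta(P))\\
\alpha^\cap&N_\alpha&U_\alpha&\bigcup_{v\in W}\dd_\alpha(\{v\}\cap P)\\
\alpha^*&W&(U_\alpha)^*&\text{the greatest $Z$ with }Z=P\cap\dd_\alpha(Z)
\end{array}
\]
\end{lemma}

The proof is in Appendix~\ref{ap:laws}. In particular, $\B{\alpha^*}\f$ expresses common knowledge in $\alpha$. The formula $\DB{\alpha^\cap}\f$ says that $\alpha$ is non-empty and has distributed knowledge of $\f$.

\begin{example}\label{ex:nofmp}
The logic lacks the finite model property. The formula
\[
\B{a^*}\bigl(\nem(a)\land\BD{(1+a\cdot b)^\cap}\top\land\DB{(b^\cap)^*}\bot\bigr)
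\]
holds on $\mathbb N$ with $\nu_a(k)=\{\{k+1\}\}$, $\nu_b(k+1)=\{\{k\}\}$ and $\nu_b(0)=\{\emptyset\}$. In any model of it, the first two conjuncts give a $U_a$-path $u_0,u_1,\dots$ with $u_k\in\bigcap\nu_b(u_{k+1})$. By the third, each $u_k$ belongs to the least fixed point of $\so_{b^\cap}$. The world $u_{k+1}$ enters that fixed point at a later stage than $u_k$, so the $u_k$ are distinct.
\end{example}

In derivations we allow countably many additional atomic formulas $i,j,\dots$, called \emph{names}, which are interpreted by singletons. Following \cite{Gol82}, we state rules inside \emph{contexts} $\Xi::=\#\mid\psi\land\Xi\mid\D{\alpha}\Xi$. We write $\Xi(\f)$ for the result of replacing $\#$ by $\f$.

\begin{definition}[\bfseries Logic]\label{def:logic}
The calculus $\Lg$ has the propositional tautologies, Modus Ponens, axiom K and Necessitation for each $\B{\alpha}$, the \emph{reduction axioms}
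\begin{align*}
&\B{0}\f&&\BD{0}\f\\
&\B{1}\f\leftrightarrow\f&&\BD{1}\f\leftrightarrow\f\\
&\B{\alpha+\beta}\f\leftrightarrow\B{\alpha}\f\land\B{\beta}\f&&\BD{\alpha+\beta}\f\leftrightarrow\BD{\alpha}\f\land\BD{\beta}\f\\
&\B{\alpha\cdot\beta}\f\leftrightarrow\B{\alpha}\B{\beta}\f&&\BD{\alpha\cdot\beta}\f\leftrightarrow\BD{\alpha}(\nem(\beta)\land\BD{\beta}\f)\\
&\B{\alpha^*}\f\leftrightarrow\f\land\B{\alpha}\B{\alpha^*}\f&&\BD{\alpha^*}\f\leftrightarrow\f\land\BD{\alpha}\BD{\alpha^*}\f\\
&\B{\alpha^\cap}\f\leftrightarrow\B{\alpha}\f,
\end{align*}
the axioms
\begin{align*}
&(\mathrm{Int}_1)\ \ \DB{\alpha}\f\land\B{\alpha}(\f\to\psi)\to\DB{\alpha}\psi&&(\mathrm{Int}_2)\ \ \D{\alpha}\top\to\nem(\alpha)\\
&(\mathrm{Ind})\ \ \f\land\B{\alpha^*}(\f\to\B{\alpha}\f)\to\B{\alpha^*}\f&&(\mathrm{Nom})\ \ \D{\alpha}(i\land\f)\to\B{\beta}(i\to\f)\\
&(\mathrm{Cap}_1)\ \ \BD{\alpha}(i\land\f)\to\BD{\alpha^\cap}\f&&(\mathrm{Cap}_2)\ \ \f\to\BD{1^\cap}\f,
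\end{align*}
and the rule
\[
(\mathrm{Wit})\quad\frac{\neg\Xi(\BD{\alpha}(i\land\f))}{\neg\Xi(\BD{\alpha^\cap}\f)}\quad\text{where $i$ does not occur in $\Xi$ or $\f$.}
\]
The calculus $\Lg^\omega$ has in addition the rule
\[
(\omega)\quad\frac{\neg\Xi(\f^{k}_\alpha)\ \text{ for all }k\in\mathbb N}{\neg\Xi(\DB{\alpha^*}\f)}\quad\text{where }\f^0_\alpha=\bot\text{ and }\f^{k+1}_\alpha=\f\lor\DB{\alpha}\f^k_\alpha .
\]
A set of formulas is \emph{consistent} if no finite conjunction of its members is refutable.
\end{definition}

We take $(\mathrm{Int}_1)$ in the form used in \cite{BCR}. It makes $\DB{\alpha}$ provably monotone, so provable equivalents can be replaced under both modalities. The formulas in all our theorems contain no names.

\begin{theorem}[\bfseries Completeness]\label{thm:main}
Over standard frames:
\begin{enumerate}
\item A formula is valid iff it is derivable in $\Lg^\omega$.
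\item A CK-formula is valid iff it is derivable in $\Lg$.
\item A set of star-free formulas is satisfiable iff it is $\Lg$-consistent.
\end{enumerate}
\end{theorem}

The proof is assembled at the end of Subsection~\ref{sec:trees}.

\subsection{Named models}\label{sec:named}

A model \emph{has finite neighborhoods} if every member of every $\nu_a(w)$ is finite.

\begin{lemma}\label{lem:sound}
Theorems of $\Lg$ are valid. Theorems of $\Lg^\omega$ are valid in all models with finite neighborhoods.
\end{lemma}
\begin{proof}
The axioms are valid by the truth conditions and Lemma~\ref{lem:laws}. For (Wit), suppose that $\Xi(\BD{\alpha^\cap}\f)$ holds at $w$. Following the diamonds of $\Xi$ we reach a world in $\dd_\alpha(\{v\}\cap\sem{\f})$ for some $v$. If we let $i$ denote $v$, then $\Xi(\BD{\alpha}(i\land\f))$ holds at $w$.

Now assume finite neighborhoods. By induction on $\alpha$, every non-empty $\nu_\alpha(w)$ contains a finite set. We claim that each $\so_\alpha$ commutes with unions of increasing $\omega$-chains. This is clear for variables and constants. It holds for $\alpha^\cap$ because $\bigcap\nu_\alpha(w)$ is finite when $w\in N_\alpha$. By Lemma~\ref{lem:laws} it is inherited by sums and compositions. It is inherited by $\alpha^*$ because $\so_{\alpha^*}(P)$, the least fixed point of $Z\mapsto P\cup\so_\alpha(Z)$, is then the union of its finite approximations. Hence $\sem{\DB{\alpha^*}\f}=\bigcup_k\sem{\f^k_\alpha}$, and $(\omega)$ preserves validity in the model.
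\end{proof}

\begin{lemma}\label{lem:named}
A set $\Delta$ of formulas without names is satisfiable in each of the following cases:
(a) $\Delta$ is finite and $\Lg^\omega$-consistent;
(b) $\Delta$ is a finite $\Lg$-consistent set of CK-formulas;
(c) $\Delta$ is an $\Lg$-consistent set of star-free formulas.
\end{lemma}

The proof is in Appendix~\ref{ap:named}. It builds a model in which every world has a name, so that $(\mathrm{Cap}_1)$ and (Wit) express the law for $\dd_{\alpha^\cap}$. Common knowledge is handled by adding a largest neighborhood to each non-empty family $\nu_a(w)$. This changes $U_a$ and leaves all the operators $\dd_\alpha$ unchanged.

\subsection{Anchored trees}\label{sec:trees}

By Example~\ref{ex:nofmp}, we cannot justify $(\omega)$ by passing to finite models. Ordinary unravelling does not work either, since it separates paths that must end in the same world. We use trees in which each node remembers one such endpoint.

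\begin{definition}[\bfseries Anchored tree model]
An \emph{anchored tree model} is a model whose worlds form a rooted tree. Each child is designated as \emph{inner} or \emph{outer}, and each node $u$ has an \emph{anchor} $\an(u)$. Let $A(u)$ consist of $u$, $\an(u)$ and the inner children of $u$. We require:
\begin{itemize}
\item[(T1)] The root is its own anchor, and $\an(c)\in A(u)$ for each child $c$ of $u$.
\item[(T2)] Each $X\in\nu_a(u)$ consists of members of $A(u)$ and outer children of $u$. If $\nu_a(u)\neq\emptyset$, then no outer child of $u$ belongs to all members of $\nu_a(u)$.
\end{itemize}
The model has \emph{width at most $K$} if each node has at most $K$ children and each $\nu_a(u)$ has at most $K$ members.
\end{definition}

An anchor can be arbitrarily far away in the tree. Let $A^k(u)$ be the set of nodes reachable from $u$ in $k$ steps of the form $z\mapsto z'\in A(z)$. These sets increase with $k$. We write $|\alpha|$ for the length of $\alpha$.

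\begin{lemma}[\bfseries Locality]\label{lem:local}
Let $v$ be a node of an anchored tree model and let $S_k=\{u\mid v\in A^k(u)\}$. Then $N_\alpha\cap\dd_\alpha(S_k)\subseteq S_{k+|\alpha|}$ for all $\alpha$ and $k$.
\end{lemma}
\begin{proof}
By (T1) and induction on depth, if $z$ lies in the subtree rooted at $c$, then every member of $A(z)$ lies in that subtree or equals $\an(c)$. So a sequence of $A$-steps can leave the subtree only through $\an(c)$.

We use induction on $\alpha$. Let $u\in N_a\cap\dd_a(S_k)$ and suppose that $S_k$ misses $A(u)$. By (T2), $S_k$ contains two distinct outer children of $u$. The subtree of one of them, say $c$, does not contain $v$. Then $\an(c)\in S_k\cap A(u)$, a contradiction. So $S_k$ meets $A(u)$, and $u\in S_{k+1}$.

The cases $0$, $1$ and $+$ are immediate from Lemma~\ref{lem:laws}. For composition, apply the induction hypothesis twice. Finally, $\dd_{\alpha^\cap}(P)\subseteq\dd_\alpha(P)$ and $\dd_{\alpha^*}(P)\subseteq P$.
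\end{proof}

\begin{theorem}[\bfseries Anchored tree model property]\label{thm:tree}
There is a polynomial $q$ such that every satisfiable formula of length $n$ holds at the root of an anchored tree model of width at most $2^{q(n)}$.
\end{theorem}

The construction is given in Appendices~\ref{ap:triples} and~\ref{ap:tree}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:named} gives completeness in all three items, and Lemma~\ref{lem:sound} gives soundness in items 2 and 3. Suppose that $\f$ is not valid. By Theorem~\ref{thm:tree} it fails in an anchored tree model of finite width. Such a model has finite neighborhoods, so $\f$ is not derivable in $\Lg^\omega$ by Lemma~\ref{lem:sound}.
\end{proof}

\section{Special cases}\label{sec:cases}

We consider in turn reflexive relations, the star-free language, and the language with iteration.

\subsection{Reflexive relations and distributed knowledge}

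Theorem~5 of \cite{BS} states that a calculus $LCS$ axiomatizes the signature $\{0,+,{}^\cap\}$ over reflexive relations. As printed, $LCS$ is inconsistent: it contains both $\top\to\B{0}\bot$ and $\B{0}\bot\to\bot$. Replacing its scheme $\B{\alpha}\f\to\f$ by $\DB{\alpha}\f\to\f$ does not suffice to repair it.

\begin{example}
The calculus $LCS$ infers $\DB{\alpha^\cap}\f\to\DB{\beta^\cap}\f$ from $\DB{\alpha}\f\to\DB{\beta}\f$. Take $\alpha=a$, $\beta=0$ and $\f=p\land\neg\DB{a}p$. Over reflexive relations, $\DB{a}\f$ implies both $\DB{a}p$ and $\f$. It is therefore unsatisfiable, and the premise is valid. Now take three worlds $w,u,v$, let $p$ hold only at $w$, and let $\nu_a(w)=\{\{w,u\},\{w,v\}\}$. Then $\f$ and $\DB{a^\cap}\f$ hold at $w$, while $\DB{0^\cap}\f$ does not.
\end{example}

Call a model \emph{reflexive} if $w\in X$ for every group variable $a$ and every $X\in\nu_a(w)$. For the signature $\{0,+,{}^\cap\}$ these are exactly the models induced by the relational closure semilattice frames of \cite{BS}; to obtain such a frame, let $R$ consist of all reflexive relations. Let $\Lg\mathsf T$ be $\Lg$ with the axioms $\DB{a}\f\to\f$ for group variables $a$.

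\begin{theorem}\label{thm:refl}
A CK-formula is valid in all reflexive models iff it is derivable in $\Lg\mathsf T$. A set of star-free formulas is satisfiable in a reflexive model iff it is $\Lg\mathsf T$-consistent.
\end{theorem}

The proof is at the end of Appendix~\ref{ap:named}.

\subsection{Distributed meta-belief}

By nesting union and composition inside ${}^\cap$, a short formula can make exponentially many worlds refer to one and the same exponentially large array. This determines the complexity of the star-free language.

\begin{theorem}\label{thm:nexp}
Every satisfiable star-free formula of length $n$ has a model of size $2^{\poly(n)}$. Satisfiability of star-free formulas is \textsc{NExpTime}-complete, and it is already hard for the signature $\{+,\cdot,{}^\cap\}$.
\end{theorem}

The upper bound is proved in Appendix~\ref{ap:upper} and the lower bound in Appendix~\ref{ap:lower}.

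\subsection{Iteration and common knowledge}

A single use of common knowledge lets us chain such arrays into a computation. Unrestricted iteration does not raise the complexity further.

\begin{theorem}\label{thm:2exp}
Satisfiability for the whole language is \textsc{2ExpTime}-complete. It is already hard for CK-formulas with one occurrence of ${}^*$.
\end{theorem}

These bounds are also proved in Appendices~\ref{ap:upper} and~\ref{ap:lower}.

\section{Further work}

We do not know whether $(\omega)$ can be replaced by the usual induction rule for $\DB{\alpha^*}$. Nor do we know whether the star-free logic has a finite axiomatization that avoids both names and rules with freshness conditions. Our results do not cover transitive or Euclidean accessibility relations, which the anchored tree construction does not preserve.

\begin{thebibliography}{99}\small
\bibitem{BV} P.~Balbiani and D.~Vakarelov. Iteration-free PDL with intersection: a complete axiomatization. \emph{Fundamenta Informaticae} 45:173--194, 2001.
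\bibitem{BCR} M.~B\'ilkov\'a, Z.~Christoff and O.~Roy. Revisiting epistemic logic with names. \emph{TARK 2021}. arXiv:2106.11493.
\bibitem{BS} M.~B\'ilkov\'a and I.~Sedl\'ar. Epistemic logics of structured intensional groups. \emph{TARK 2023}, EPTCS 379:113--130. arXiv:2307.05056.
\bibitem{BGG} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.
\bibitem{CKS} A.~Chandra, D.~Kozen and L.~Stockmeyer. Alternation. \emph{J. ACM} 28:114--133, 1981.
\bibitem{Dan} R.~Danecki. Nondeterministic propositional dynamic logic with intersection is decidable. \emph{Computation Theory 1984}, LNCS 208:34--53.
\bibitem{FFP} D.~Figueira, S.~Figueira and E.~Pin. PDL on steroids: on expressive extensions of PDL with intersection and converse. \emph{LICS 2023}. arXiv:2304.10381.
\bibitem{GG} G.~Gargov and V.~Goranko. Modal logic with names. \emph{J. Philosophical Logic} 22:607--636, 1993.
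\bibitem{Gol82} R.~Goldblatt. \emph{Axiomatising the Logic of Computer Programming}. LNCS 130, 1982.
\bibitem{Gol92} R.~Goldblatt. Parallel action: concurrent dynamic logic with independent modalities. \emph{Studia Logica} 51:551--578, 1992.
\bibitem{GLL} S.~G\"oller, M.~Lohrey and C.~Lutz. PDL with intersection and converse: satisfiability and infinite-state model checking. \emph{J. Symbolic Logic} 74:279--314, 2009.
\bibitem{GH} A.~Grove and J.~Halpern. Naming and identity in epistemic logics, Part I: the propositional case. \emph{J. Logic and Computation} 3:345--378, 1993.
\bibitem{HKT} D.~Harel, D.~Kozen and J.~Tiuryn. \emph{Dynamic Logic}. MIT Press, 2000.
\bibitem{HS} M.~Humml and L.~Schr\"oder. Common knowledge of abstract groups. \emph{AAAI 2023}. arXiv:2211.16284.
\bibitem{LL} M.~Lange and C.~Lutz. 2-ExpTime lower bounds for propositional dynamic logics with intersection. \emph{J. Symbolic Logic} 70:1072--1086, 2005.
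\bibitem{PT} S.~Passy and T.~Tinchev. An essay in combinatory dynamic logic. \emph{Information and Computation} 93:263--332, 1991.
\bibitem{Pel} D.~Peleg. Concurrent dynamic logic. \emph{J. ACM} 34:450--479, 1987.
\bibitem{SP} L.~Schr\"oder and D.~Pattinson. Named models in coalgebraic hybrid logic. \emph{STACS 2010}. arXiv:1001.0735.
\bibitem{Shi} C.~Shi. Logic of (common or distributed)$^*$ knowledge. arXiv:2511.22385, 2025.
\bibitem{VK} F.~Van De Putte and D.~Klein. Pointwise intersection in neighbourhood modal logic. arXiv:1804.10285, 2018.
\bibitem{Var} M.~Vardi. Reasoning about the past with two-way automata. \emph{ICALP 1998}, LNCS 1443:628--641.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:laws} (Laws of the operations)}\label{ap:laws}

The rows for $0$, $1$ and $+$ are immediate.

The members of $\nu_{\alpha\cdot\beta}(w)$ are the sets $\bigcup_{u\in X}Y_u$, where $X\in\nu_\alpha(w)$, $Y_u\in\nu_\beta(u)$ for $u\in N_\beta$, and $Y_u=\emptyset$ otherwise. This gives $N_{\alpha\cdot\beta}$ and $U_{\alpha\cdot\beta}$. The sets $Y_u$ are chosen independently, so some such union misses $P$ iff some $X\in\nu_\alpha(w)$ misses $N_\beta\cap\dd_\beta(P)$.

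The family $\nu_{\alpha^\cap}(w)$ consists of the intersections of non-empty subfamilies of $\nu_\alpha(w)$. This gives $N_{\alpha^\cap}$ and $U_{\alpha^\cap}$. If $w\notin N_\alpha$, then $w$ belongs to both sides of the identity for $\dd_{\alpha^\cap}$. If $w\in N_\alpha$, both sides say that $\bigcap\nu_\alpha(w)$ meets $P$.

These arguments apply to arbitrary groups, and so to the approximations $g_\xi$ of $\sem{\alpha^*}$. They are everywhere non-empty, so $U_{g_{\xi+1}}=\mathrm{id}_W\cup(U_\alpha\circ U_{g_\xi})$ and $\dd_{g_{\xi+1}}(P)=P\cap\dd_\alpha(\dd_{g_\xi}(P))$. At limit stages we obtain unions and intersections, respectively. The last row follows.\qed

\subsection{Proof of Lemma~\ref{lem:named} and Theorem~\ref{thm:refl} (Named models)}\label{ap:named}

We work in $\Lg^\omega$ in case (a) and in $\Lg$ otherwise. Formulas may now contain names.

\paragraph{Witnesses.} We extend $\Delta$ to a maximal consistent set $\Gamma$ with the following properties.
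\begin{itemize}
\item[(W1)] If $\Xi(\BD{\alpha^\cap}\f)\in\Gamma$, then $\Xi(\BD{\alpha}(i\land\f))\in\Gamma$ for some $i$.
\item[(W2)] In case (a): if $\Xi(\DB{\alpha^*}\f)\in\Gamma$, then $\Xi(\f^k_\alpha)\in\Gamma$ for some $k$.
\end{itemize}
List all formulas and all instances of these requirements in one sequence, and add one formula at each stage. For a formula, add it or its negation, preserving consistency.

For an instance of (W1), add $\neg\Xi(\BD{\alpha^\cap}\f)$ if this preserves consistency. Otherwise add $\Xi(\BD{\alpha}(i\land\f))$ for a new name $i$. If that were inconsistent too, then $\neg(\theta\land\Xi(\BD{\alpha}(i\land\f)))$ would be derivable for a conjunction $\theta$ of members of the current set. By (Wit) for the context $\theta\land\Xi$, the current set would be inconsistent. Instances of (W2) are treated in the same way using $(\omega)$, with $\theta$ the conjunction of the whole current set, which is finite in case (a).

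By $(\mathrm{Cap}_2)$, (W1) and the axiom for $\BD{1}$ we also have:
\begin{itemize}
\item[(W3)] If $\Xi(\f)\in\Gamma$, then $\Xi(i\land\f)\in\Gamma$ for some $i$.
\end{itemize}

\paragraph{Worlds.} Call $i$ \emph{live} if $\D{\gamma}i\in\Gamma$ for some term $\gamma$. For live $i$ put
\[
w_i=\{\f\mid\D{\gamma}(i\land\f)\in\Gamma\text{ for some }\gamma\}.
\]
Fix any $\gamma$ with $\D{\gamma}i\in\Gamma$. By (Nom), $\f\in w_i$ iff $\B{\gamma}(i\to\f)\in\Gamma$ iff $\D{\gamma}(i\land\f)\in\Gamma$. Hence $w_i$ is a maximal consistent set containing $i$. It satisfies (W1)--(W3), since $\D{\gamma}(i\land\Xi)$ is a context.

Let $W$ be the set of all $w_i$, and let $\mem{\f}=\{w\in W\mid\f\in w\}$. By (W3), $\Gamma$ contains a name $i$, and taking $\gamma=1$ shows that $\Gamma=w_i\in W$. If $i\in w_j$, then $i$ is live and $w_j\subseteq w_i$, so $w_j=w_i$. Thus $\mem{i}=\{w_i\}$ for live $i$, and $\mem{i}=\emptyset$ otherwise.

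Put $C_\alpha(w)=\{w_j\in W\mid\D{\alpha}j\in w\}$. If $\D{\alpha}(j\land\f)\in w$, then $\D{\gamma\cdot\alpha}(j\land\f)\in\Gamma$ for some $\gamma$, so $j$ is live and $\f\in w_j$. Together with (W3), this gives
\begin{equation}\label{eq:box}
\B{\alpha}\f\in w\quad\text{iff}\quad C_\alpha(w)\subseteq\mem{\f}.
\end{equation}
In particular, if $\mem{\f}\subseteq\mem{\psi}$, then every world contains $\B{\alpha}(\f\to\psi)$ for every $\alpha$.

\paragraph{The model.} From now on, $a$ ranges over the group variables of $\Delta$ and $\alpha,\beta$ over terms in these variables. In cases (a) and (b), let $\Theta$ be the least set that contains $\Delta$ and the formulas $\nem(a)$, is closed under subformulas, and contains the right side of each reduction axiom for a box whose left side it contains. This is a finite Fischer--Ladner closure \cite{HKT}. Write $w\equiv w'$ if $w\cap\Theta=w'\cap\Theta$. In case (c), let $\equiv$ be equality. Define
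\[
E_a(w)=\{v\mid v'\in C_a(w')\text{ for some }w'\equiv w\text{ and }v'\equiv v\}\supseteq C_a(w).
\]
Interpret $p$ by $\mem{p}$. Put $\nu_a(w)=\emptyset$ if $\nem(a)\notin w$, and otherwise
\[
\nu_a(w)=\{C_a(w)\cap\mem{\f}\mid\DB{a}\f\in w\}\cup\{E_a(w)\}.
\]
If $\nem(a)\notin w$, then $E_a(w)=\emptyset$ by $(\mathrm{Int}_2)$ and \eqref{eq:box}. So $U_a(w)=E_a(w)$ for every $w$.

\medskip\noindent\emph{Claim 1. For all $\f$ we have $\so_\alpha(\mem{\f})=\mem{\DB{\alpha}\f}$, and hence $\dd_\alpha(\mem{\f})=\mem{\BD{\alpha}\f}$. Here $\alpha$ is arbitrary in case (a) and star-free otherwise.}

We use induction on $\alpha$. If $\DB{a}\f\in w$, then $C_a(w)\cap\mem{\f}\in\nu_a(w)$. Conversely, suppose that some member of $\nu_a(w)$ is included in $\mem{\f}$. Since $E_a(w)$ includes the neighborhood $C_a(w)\cap\mem{\top}$, we may assume that this member is $C_a(w)\cap\mem{\psi}$ with $\DB{a}\psi\in w$. Then $\B{a}(\psi\to\f)\in w$ by \eqref{eq:box}, and $\DB{a}\f\in w$ by $(\mathrm{Int}_1)$.

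The cases $0$, $1$, $+$ and $\cdot$ follow from Lemma~\ref{lem:laws} and the reduction axioms, using $N_\beta=\so_\beta(W)=\mem{\nem(\beta)}$. Every singleton has the form $\mem{i}$, and each $\mem{i}$ has at most one element. Therefore
\[
\dd_{\alpha^\cap}(\mem{\f})=\bigcup_i\dd_\alpha(\mem{i\land\f})=\bigcup_i\mem{\BD{\alpha}(i\land\f)}=\mem{\BD{\alpha^\cap}\f},
\]
where the last step uses $(\mathrm{Cap}_1)$ and (W1). Finally, in case (a), the reduction axiom and the induction hypothesis make $\mem{\DB{\alpha^*}\f}$ a fixed point of $Z\mapsto\mem{\f}\cup\so_\alpha(Z)$. By (W2) it is included in the union of the finite approximations $\mem{\f^k_\alpha}$, so it is the least fixed point.

\medskip\noindent\emph{Claim 2. We have $\B{\alpha}\f\in w$ iff $U_\alpha(w)\subseteq\mem{\f}$. Here $\B{\alpha}\f\in\Theta$ in cases (a) and (b), and $\alpha$ is star-free in case (c).}

In case (c) we have $U_a=C_a$, and the claim follows from \eqref{eq:box} and the reduction axioms. In the other cases we use the filtration argument for PDL \cite{HKT}.

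The direction from left to right is an induction on $\alpha$. For a variable, use \eqref{eq:box} and the fact that both $\B{a}\f$ and $\f$ are in $\Theta$. For $\alpha^*$, the induction hypothesis for $\B{\alpha}\B{\alpha^*}\f$ shows that $\B{\alpha^*}\f$ propagates along $U_\alpha$. The other cases follow from the reduction axioms.

For the converse, call a union of $\equiv$-classes \emph{saturated}. Each saturated set has the form $\mem{\theta}$, since $\Theta$ is finite. Put $\Box_\alpha Q=\{w\mid U_\alpha(w)\subseteq Q\}$. We show by induction on $\alpha$ that if $\mem{\theta}$ is saturated, then $\Box_\alpha\mem{\theta}$ is saturated and included in $\mem{\B{\alpha}\theta}$.
\begin{itemize}
\item For a variable, $E_a(w)$ depends only on the class of $w$ and includes $C_a(w)$. The cases $0$, $1$, $+$ and ${}^\cap$ are immediate.
\item For $\alpha\cdot\beta$, write $\Box_\beta\mem{\theta}=\mem{\theta'}\subseteq\mem{\B{\beta}\theta}$. Then $\Box_\alpha\mem{\theta'}\subseteq\mem{\B{\alpha}\theta'}\subseteq\mem{\B{\alpha}\B{\beta}\theta}$.
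\item The set $\Box_{\alpha^*}\mem{\theta}=\bigcap_k\Box_\alpha^k\mem{\theta}$ is saturated, so it is some $\mem{\theta'}$. We have $\mem{\theta'}\subseteq\mem{\theta}$ and $\mem{\theta'}\subseteq\Box_\alpha\mem{\theta'}\subseteq\mem{\B{\alpha}\theta'}$. By \eqref{eq:box} and (Ind), $\mem{\theta'}\subseteq\mem{\B{\alpha^*}\theta'}\subseteq\mem{\B{\alpha^*}\theta}$.
\end{itemize}
Taking $\theta=\f$ proves Claim 2.

\medskip
The two claims give $\sem{\f}=\mem{\f}$ for every subformula $\f$ of a member of $\Delta$. So $\Delta$ holds at $\Gamma$, which proves Lemma~\ref{lem:named}.

For Theorem~\ref{thm:refl}, soundness is proved as in Lemma~\ref{lem:sound}. For completeness, carry out the construction in $\Lg\mathsf T$. Suppose that $\nem(a)\in w_i$. If $\B{a}\neg i\in w_i$, then $\DB{a}\neg i\in w_i$ by $(\mathrm{Int}_1)$, and so $\neg i\in w_i$, which is impossible. Hence $w_i\in C_a(w_i)\subseteq E_a(w_i)$. Also, $\DB{a}\f\in w_i$ implies $w_i\in\mem{\f}$. So the model is reflexive.\qed

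\subsection{Evaluation by triples}\label{ap:triples}

Fix a formula $\f_0$ of length $n$. For each compound subformula $\psi$ take a new variable $p_\psi$, and put $p_\psi=\psi$ if $\psi$ is a variable. Let $\Def$ consist of the equivalences
\[
p_{\neg\chi}\leftrightarrow\neg p_\chi,\quad p_{\chi\land\chi'}\leftrightarrow p_\chi\land p_{\chi'},\quad p_{\B{\alpha}\chi}\leftrightarrow\B{\alpha}p_\chi,\quad p_{\DB{\alpha}\chi}\leftrightarrow\neg\BD{\alpha}\neg p_\chi
\]
for these subformulas. A model validates $\Def$ iff $\sem{p_\psi}=\sem{\psi}$ for every subformula $\psi$.

Fix a name $x$, and treat $\BD{\alpha}$ and $\nem(\beta)$ as primitive. A \emph{triple} $(u,v,\kappa)$ is \emph{true} in a model if $\kappa$ holds at $u$ when $x$ denotes $v$. By Lemma~\ref{lem:laws}, truth satisfies the following clauses.
\begin{itemize}
\item[(C1)] For a literal $\lambda$, $(u,v,\lambda)$ iff $u\in\sem{\lambda}$. Also, $(u,v,x)$ iff $u=v$.
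\item[(C2)] $(u,v,\nem(\beta)\land\kappa)$ iff $u\in N_\beta$ and $(u,v,\kappa)$.
\item[(C3)] $(u,v,\B{a}\kappa)$ iff $(z,v,\kappa)$ for all $z\in U_a(u)$.
\item[(C4)] $(u,v,\BD{a}\kappa)$ iff each $X\in\nu_a(u)$ contains some $z$ with $(z,v,\kappa)$.
\item[(C5)] $(u,v,\BD{\beta^\cap}\kappa)$ iff $u\notin N_\beta$, or there is $z$ with $(u,z,\BD{\beta}x)$ and $(z,v,\kappa)$.
\item[(C6)] If $\kappa$ is the left side of a reduction axiom, then $(u,v,\kappa)$ iff $(u,v,\kappa')$ for each of the one or two displayed conjuncts $\kappa'$ on the right. For the index $0$ there is no condition.
\end{itemize}
Let $\Phi$ be the least set that contains the formulas $\B{\alpha}p_\chi$ and $\BD{\alpha}\neg p_\chi$ from $\Def$, is closed under removing an initial modality, and contains the formulas on the right of a clause whenever it contains the one on the left. By induction on $\alpha$, a formula $\BD{\alpha}\kappa$ or $\B{\alpha}\kappa$ generates only $O(|\alpha|)$ formulas beyond those generated by $\kappa$. So $\Phi$ has polynomially many members, of polynomial length. We consider only triples with $\kappa\in\Phi$.

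A member of $\Phi$ is \emph{open} if it contains $x$ and \emph{closed} otherwise. Boxes occur only in closed members. A set $J$ of triples is \emph{supported} if, for each of its members, the right side of the relevant clause holds when truth is read as membership in $J$.

\begin{lemma}\label{lem:coind}
The true triples form the greatest supported set.
\end{lemma}
\begin{proof}
They form a supported set. Let $J$ be any supported set and put $J^v_\kappa=\{u\mid(u,v,\kappa)\in J\}$. We show that $J^v_{\BD{\alpha}\kappa}\subseteq\dd_\alpha(J^v_\kappa)$ for all $v$ and $\kappa$, by induction on $\alpha$. For $\beta^\cap$, use $J^z_{\BD{\beta}x}\subseteq\dd_\beta(J^z_x)\subseteq\dd_\beta(\{z\})$. For $\beta^*$, the set $Z=J^v_{\BD{\beta^*}\kappa}$ satisfies $Z\subseteq J^v_\kappa\cap\dd_\beta(Z)$, so it is included in the greatest fixed point. The other cases follow directly from Lemma~\ref{lem:laws}. In the same way, $u\in J^v_{\B{\alpha}\kappa}$ implies $U_\alpha(u)\subseteq J^v_\kappa$. Induction on $\kappa$ now shows that all members of $J$ are true.
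\end{proof}

Start from the set of all triples and repeatedly delete those whose clause fails, continuing transfinitely. By Lemma~\ref{lem:coind}, each false triple is deleted at some stage, called its \emph{rank}. Its clause fails even if only the false triples of smaller rank are counted as false. For closed $\kappa$, neither the truth value nor the rank of $(u,v,\kappa)$ depends on $v$.

If $\BD{\beta}\kappa\in\Phi$ is open, then inspection of the clauses shows that $\kappa$ is obtained from $x$ by the operations $\kappa'\mapsto\nem(\gamma)\land\BD{\gamma}\kappa'$ and $\kappa'\mapsto\BD{\gamma^*}\kappa'$. Repeated application of Lemma~\ref{lem:local} gives a number $\ell\geq1$, polynomial in $n$, such that the following holds in every anchored tree model.
\begin{itemize}
\item[(Loc)] Let $\BD{\beta}\kappa\in\Phi$ be open. If $(u,v,\kappa)$ is true, or if $u\in N_\beta$ and $(u,v,\BD{\beta}\kappa)$ is true, then $v\in A^\ell(u)$.
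\end{itemize}

\subsection{Proof of Theorem~\ref{thm:tree} (Anchored tree model property)}\label{ap:tree}

Let $M$ validate $\Def$ and satisfy $\f_0$ at $w_0$. We build an anchored tree model $T$ and a map $h:T\to M$ that sends the root to $w_0$. The root is its own anchor, and each node $u$ receives the valuation of $h(u)$. Call $(u,v,\kappa)$ \emph{$h$-true} if $(h(u),h(v),\kappa)$ is true in $M$. Otherwise call it \emph{$h$-false} and give it the rank of that triple. We maintain the condition
\begin{equation}\label{eq:inj}
\text{if $s\in A(u)$ and $h(s)=h(u)$, then $s=u$.}
\end{equation}
Let $\mathrm{dp}(\kappa)\leq n$ be the greatest nesting depth of ${}^\cap$ in a term of $\kappa$. It does not increase from the left side of a clause to the right side.

\paragraph{Step 1: inner children of $u$.} Each member of $A(u)$ receives a \emph{level} at $u$. The nodes $u$ and $\an(u)$ have level $n$. A \emph{duty} is an $h$-true triple $(u,s,\kappa)$ such that $s\in A(u)$ has level at least $\mathrm{dp}(\kappa)$ at $u$.

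For $k=n,\dots,1$ in turn, consider each duty $(u,s,\BD{\beta^\cap}\kappa)$ with $s$ of level $k$ and $h(u)\in N_\beta$. Choose $m\in M$ such that $(h(u),m,\BD{\beta}x)$ and $(m,h(s),\kappa)$ are true. If $m\notin\{h(u),h(s)\}$, create an inner child $c$ of $u$ of level $k-1$, with $h(c)=m$ and $\an(c)=s$.

This preserves \eqref{eq:inj} and (T1), and gives $|A(u)|\leq D:=2(|\Phi|+1)^n$.

\paragraph{Step 2: neighborhoods of $u$.} This step is performed when Step 1 has been applied to all existing nodes, so that $A^\ell(u)$ is determined. If $a$ does not occur in $\f_0$, or if $\nu_a(h(u))=\emptyset$, put $\nu_a(u)=\emptyset$. Otherwise select the following members $X$ of $\nu_a(h(u))$:
\begin{itemize}
\item[(i)] an arbitrary member;
\item[(ii)] for each $h$-false $(u,v,\BD{a}\kappa)$ with $v\in A^\ell(u)$, a member $X$ such that $(y,h(v),\kappa)$ is false and of smaller rank for all $y\in X$;
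\item[(iii)] for each $h$-false $(u,u,\B{a}\kappa)$, a member $X$ with a marked element $y$ such that $(y,h(u),\kappa)$ is false and of smaller rank.
\end{itemize}
For $y\in M$ and $s\in A(u)$, a \emph{representative of $y$ at $s$} is $s$ itself if $y=h(s)$. Otherwise it is a new outer child $c$ of $u$ with $h(c)=y$ and $\an(c)=s$.

A \emph{copy} $X'$ of a selected $X$ is formed as follows. For each duty $(u,s,\BD{a}\kappa)$, choose $y\in X$ with $(y,h(s),\kappa)$ true, and put a representative of $y$ at $s$ into $X'$. If $X$ has a marked element, add a representative of it at $u$. Then $h[X']\subseteq X$.

Let $\nu_a(u)$ consist of two copies for each selection, with no outer child used twice. (Copying is a standard way to remove unwanted intersections; see \cite{VK}.) Conditions \eqref{eq:inj}, (T1) and (T2) hold.

\medskip
The construction proceeds in $\omega$ rounds. In each round we apply Step 1 to all untreated nodes, and recursively to all inner children so created. We then apply Step 2 to those of the resulting nodes that have not yet undergone it. For each $u$ and $a$ there are at most $1+|\Phi|(D^\ell+1)$ selections, and each copy has at most $|\Phi|D+1$ elements. So $T$ has width $2^{\poly(n)}$. By (i) and Lemma~\ref{lem:laws}, $u\in N_\beta$ iff $h(u)\in N_\beta$ for all terms $\beta$ in the variables of $\f_0$.

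\medskip\noindent\emph{Claim 1. Every $h$-false triple $(u,v,\kappa)$ is false in $T$.}

We use induction on rank. Clauses (C1), (C2) and (C6) are immediate. In (C3) the formula is closed, and we apply the induction hypothesis to the representative of the marked element in (iii). In (C5) we have $u\in N_\beta$. For each $z\in T$, one of the two triples on the right is $h$-false and of smaller rank, hence false in $T$.

In (C4) we have $u\in N_a$. If $v\in A^\ell(u)$, apply the induction hypothesis to the elements of a copy of the set selected in (ii). If the formula is closed, do the same with the set selected for $v=u$. In the remaining case the formula is open and $v\notin A^\ell(u)$, so the triple is false by (Loc).

\medskip\noindent\emph{Claim 2. The set $J$ consisting of all duties and all $h$-true triples with a closed formula is supported in $T$.}

Note that $(z,z,\kappa)$ and $(z,\an(z),\kappa)$ are duties whenever they are $h$-true. Consider first a duty with coordinates $u,s$. Clause (C1) follows from the choice of valuation and \eqref{eq:inj}. Clauses (C2) and (C6) lead to duties. Clause (C3) concerns closed formulas, and $h$ maps $U_a(u)$ into $U_a(h(u))$.

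For a duty $(u,s,\BD{a}\kappa)$, every member of $\nu_a(u)$ contains a representative $z$ at $s$ such that $(z,s,\kappa)$ is $h$-true. This triple is a duty, since $z=s$ or $\an(z)=s$.

For a duty $(u,s,\BD{\beta^\cap}\kappa)$ with $u\in N_\beta$, let $m$ be the world chosen in Step 1. Take $z$ with $h(z)=m$ among $u$, $s$ and the child created for this duty, if any. The level of $z$ is at least the level of $s$ minus one, so $(u,z,\BD{\beta}x)$ is a duty. The triple $(z,s,\kappa)$ is a duty as well. If $z=u$, this follows from the level of $s$. Otherwise $z=s$ or $\an(z)=s$.

Finally, let $(u,v,\kappa)$ be $h$-true with $\kappa$ closed. Then $(u,u,\kappa)$ is a duty. In the triples that support it, change the second coordinate to $v$ wherever the formula is closed. The resulting triples lie in $J$ and support $(u,v,\kappa)$.

\medskip
By the two claims and Lemma~\ref{lem:coind}, each closed member of $\Phi$ has the same truth value at $u$ and at $h(u)$. So $T$ validates $\Def$. Its root satisfies $p_{\f_0}$ and therefore $\f_0$.\qed

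\subsection{Proof of Theorems~\ref{thm:nexp} and~\ref{thm:2exp} (Upper bounds)}\label{ap:upper}

Let $K=2^{q(n)}$ be the width bound for $\f_0$.

\paragraph{Star-free formulas.} Take the model from Theorem~\ref{thm:tree}, and measure distance along $\bigcup_aU_a$. Keep the nodes at distance at most $n$ from the root, and make all families $\nu_a$ empty at distance exactly $n$. At most $(K+3)^n$ nodes remain.

By induction on star-free $\alpha$, the members of $\nu_\alpha(w)$ lie within distance $|\alpha|$ of $w$, and $\nu_\alpha(w)$ is unchanged if $w$ is within distance $n-|\alpha|$ of the root. Hence each subformula $\psi$ keeps its truth value within distance $n-|\psi|$ of the root. This gives a model of $\f_0$ of size $2^{\poly(n)}$.

To decide satisfiability, guess such a model together with values for the $p_\psi$. The deletion procedure of Appendix~\ref{ap:triples} computes the true triples in time polynomial in $n$ and the size of the model. We can then check $\Def$ and $p_{\f_0}$. So the problem is in \textsc{NExpTime}.

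\paragraph{Arbitrary formulas.} We use two-way alternating parity automata on labelled full $K$-ary trees. They are complemented by dualization. Their emptiness problem is decidable in time $2^{\poly(s,K)}$ times a polynomial in the size of the transition table, where $s$ bounds the numbers of states and priorities \cite{Var}. The use of such automata together with loop tests follows \cite{GLL}.

\emph{Encoding.} A \emph{step} is one of ``stay'', ``anchor'' and ``child $j$'', for $j\leq K$. We pad an anchored tree model of width at most $K$ with dummy nodes, and label each real node with:
\begin{itemize}
\item its index among its siblings, and the values of the variables of $\Def$;
\item which of its children are real, and which of these are inner;
\item a code for its anchor: ``root'' at the root, and elsewhere ``parent'', ``anchor of the parent'' or ``inner child $j$ of the parent'';
\item its families $\nu_a$ for $a$ in $\f_0$, written as lists of sets of steps.
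\end{itemize}
Labels have length $2^{\poly(n)}$. Being a correct encoding, including (T1) and (T2), is a local condition that can be checked with $\poly(K)$ states. Membership in $N_\beta$ can be read from the label.

Each step is executed by a terminating deterministic walk. To find the anchor, move up while the code is ``anchor of the parent'', and then obey the code found. For a word $\pi$ of steps, let $u\pi$ be the real node reached from $u$, if it exists. An \emph{address} is a word of length at most $\ell$. There are $2^{\poly(n)}$ addresses, and every node of $A^\ell(u)$ is $u\pi$ for some address $\pi$.

\emph{Equality tests.} Let $\rho$ and $\pi$ be words of length at most $2\ell$. Consider the nondeterministic tree-walking automaton that performs the walk for $\rho$ and then the walk for $\pi$ in reverse. We may assume that it tests labels only in stationary transitions. It has $\poly(K,\ell)$ states. The nodes $u\rho$ and $u\pi$ exist and are equal iff it has a complete run from $u$ to $u$.

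In a tree, the runs from a node to itself are generated inductively. Such a run is empty, or is a stationary transition, or is a concatenation of two such runs, or consists of a move to an adjacent node, such a run at that node, and a move back. An alternating automaton whose states are pairs of walking states can guess and verify this decomposition, with all infinite branches rejecting. So all the tests $u\rho=u\pi$ together need $2^{\poly(n)}$ states.

\emph{Truth tests.} For each open $\kappa\in\Phi$ and each address $\pi$, we use a state $(\kappa,\pi)$, which at $u$ asserts the triple $(u,u\pi,\kappa)$. For closed $\kappa$ the address is omitted. The transitions follow (C1)--(C6), using an equality test for $x$. In (C3) and (C4), the node $z$ is $u\rho$ for a step $\rho$ listed in the label. In (C5) the automaton guesses an address $\rho$ for $z$ and starts $(\BD{\beta}x,\rho)$ at $u$.

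To continue with the triple $(z,u\pi,\kappa)$ at $z=u\rho$, the automaton walks to $z$, rejecting if $z$ does not exist. If $\kappa$ is open, it first guesses an address $\pi'$ and starts the test $u\rho\pi'=u\pi$, and it then enters $(\kappa,\pi')$ at $z$. Infinite branches that never enter an equality test are accepting.

The triples asserted in an accepting run form a supported set, where a closed formula is asserted with every second coordinate. They are therefore true by Lemma~\ref{lem:coind}. Conversely, from a true triple the automaton can always proceed to true triples, because (Loc) provides the addresses $\rho$ and $\pi'$ that it needs. So these states test truth, and their duals test falsity.

The final automaton checks the encoding, checks $p_{\f_0}$ at the root, and checks each equivalence of $\Def$ at each real node. It has $2^{\poly(n)}$ states, a constant number of priorities and a doubly exponential transition table. By Theorem~\ref{thm:tree}, it accepts some tree iff $\f_0$ is satisfiable. So satisfiability is in \textsc{2ExpTime}.\qed

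\subsection{Proof of Theorems~\ref{thm:nexp} and~\ref{thm:2exp} (Lower bounds)}\label{ap:lower}

Both reductions use arrays indexed by $j\in\{0,1\}^n$, where $n\geq1$ is now a parameter. Compositions are bracketed to the right, and factors with exponent $0$ are omitted.

\paragraph{Arrays.} Take group variables $g,l_0,l_1$ and propositional variables $p_1,\dots,p_n$. For $1\leq i\leq n$ and $b\in\{0,1\}$, put
\begin{gather*}
\gamma_{i,b}=g^{i-1}\cdot l_b\cdot g^{n-i},\qquad\tau=(g+l_0)^\cap+(g+l_1)^\cap,\\
\Tree=\bigwedge_{k<n}\B{g}^k\bigl(\nem(g)\land\nem(l_0)\land\nem(l_1)\bigr)\land\bigwedge_i\bigl(\B{\gamma_{i,1}}p_i\land\B{\gamma_{i,0}}\neg p_i\bigr).
\end{gather*}
Write $y\to_bz$ if $\nu_g(y)$ and $\nu_{l_b}(y)$ are non-empty and $z$ belongs to all their members. A \emph{$j$-cell of $t$} is the endpoint $z$ of a path $t\to_{j_1}\cdots\to_{j_n}z$. By Lemma~\ref{lem:laws}, such a cell satisfies $z\in (U_g)^n(t)$ and
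\begin{equation}\label{eq:cell}
t\in N_{\gamma_{i,j_i}}\cap\dd_{\gamma_{i,j_i}}(\{z\})\quad\text{for all }i.
\end{equation}
So if $\Tree$ holds at $t$, the values of $p_1,\dots,p_n$ at $z$ spell $j$.

\paragraph{Links.} Let $F$ be a set of three maps $\{0,1\}^n\to\{0,1\}^n$. Assume that the $i$th output bit of each $f\in F$ is given by a Boolean formula $f_i$ in $p_1,\dots,p_n$ of polynomial size. Take new group variables $c_{f,i,b}$ and let $c$ be their sum. Put $\delta_f=\sum_{i,b}c_{f,i,b}\cdot\gamma_{i,b}$ and
\[
\Link(\theta)=\BD{(\tau^n\cdot c)^\cap}\theta\land\B{g}^n\bigwedge_{f,i}\bigl((\nem(c_{f,i,1})\leftrightarrow f_i)\land(\nem(c_{f,i,0})\leftrightarrow\neg f_i)\bigr).
\]
We abbreviate $\DB{\delta_f^\cap}\chi$ by $\mathsf Q_f\chi$.

\begin{lemma}\label{lem:link}
Suppose that $\Tree\land\Link(\theta)$ holds at $t$. Then there are a world $t'\in U_{\tau^n\cdot c}(t)$ satisfying $\theta$ and, for each $j$, a $j$-cell $z_j$ of $t$, with the following property. If $\mathsf Q_f\chi$ holds at $z_j$, then $\chi$ holds at every $f(j)$-cell of $t'$.
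\end{lemma}
\begin{proof}
Since $t\in N_\tau$, there is $t'\in U_{\tau^n\cdot c}(t)$ that satisfies $\theta$ and has $t\in\dd_{\tau^n\cdot c}(\{t'\})$. If $y\in (U_g)^k(t)$ with $k<n$ and $y\in\dd_\tau(P)$, then for both values of $b$ there is $z\in P$ with $y\to_bz$. Applying this $n$ times gives a $j$-cell $z_j\in\dd_c(\{t'\})$.

Let $z'$ be an $f(j)$-cell of $t'$. For each $i$ and $b$, either $c_{f,i,b}$ is empty at $z_j$, or $b=f(j)_i$ and \eqref{eq:cell} applies to $t'$ and $z'$. In both cases $z_j\in\dd_{c_{f,i,b}\cdot\gamma_{i,b}}(\{z'\})$. So $z'$ belongs to every member of $\nu_{\delta_f}(z_j)$, and hence to every intersection of such members.
\end{proof}

The \emph{intended models} consist of full binary trees of height $n$. A non-leaf node $y$ has $\nu_g(y)=\{\{y0,y1\}\}$ and $\nu_{l_b}(y)=\{\{yb\}\}$, and the $p_i$ spell $j$ at leaf $j$. To link a root $t$ to a root $t'$, give leaf $j$ of $t$ the family $\{\{t'\}\}$ for $c_{f,i,b}$ whenever $b=f(j)_i$. All other families are empty. Then $\Tree$ holds at $t$, and $\Link(\theta)$ holds at $t$ if $\theta$ holds at $t'$. At leaf $j$ of $t$, the intersection of the $\delta_f$-neighborhoods consists of leaf $f(j)$ of $t'$. So $\mathsf Q_f\chi$ says exactly that $\chi$ holds at that leaf.

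\paragraph{\textsc{NExpTime}-hardness.} The following problem is \textsc{NExpTime}-hard \cite[Section~6.1]{BGG}. We are given a finite set of tiles, horizontal and vertical compatibility relations $H$ and $V$, and tiles $\sigma_0,\dots,\sigma_{m-1}$. We ask whether $(\mathbb Z/2^m\mathbb Z)^2$ has a compatible tiling with $\sigma_k$ at $(k,0)$ for all $k<m$.

Let $n=2m$ and read indices as positions. Let $F$ consist of the identity and the shifts $\mathrm{right}$ and $\mathrm{up}$. Represent tiles by mutually exclusive, satisfiable Boolean formulas $\chi_\sigma$ in new variables. Let $I_\sigma$ be a Boolean formula in the $p_i$ saying that the initial condition allows $\sigma$ at the current position. Take the conjunction of $\Tree$, $\Link(\Tree\land\BD{\tau}^n\top)$ and
\[
\B{g}^n\bigvee_\sigma\Bigl(I_\sigma\land\mathsf Q_{\mathrm{id}}\chi_\sigma\land\mathsf Q_{\mathrm{right}}\bigvee_{(\sigma,\sigma')\in H}\chi_{\sigma'}\land\mathsf Q_{\mathrm{up}}\bigvee_{(\sigma,\sigma')\in V}\chi_{\sigma'}\Bigr).
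\]
This formula has polynomial size and uses only $+$, $\cdot$ and ${}^\cap$.

A tiling gives an intended model with two trees, the tiling being written on the leaves of the second. Conversely, apply Lemma~\ref{lem:link} to any model of the formula. The world $t'$ has a $j$-cell for every $j$, because it satisfies $\Tree\land\BD{\tau}^n\top$. Let $\sigma(j)$ be a tile whose disjunct holds at $z_j$. Every $j$-cell of $t'$ satisfies $\chi_{\sigma(j)}$. Since the $\chi_\sigma$ are mutually exclusive, the remaining conjuncts show that $j\mapsto\sigma(j)$ is a tiling as required.

\paragraph{\textsc{2ExpTime}-hardness.} Alternating exponential space equals \textsc{2ExpTime} \cite{CKS}. Fix an alternating machine that works within $2^n$ tape cells, where $n$ is polynomial in the input length. We may assume that all computations halt, and that each non-halting state has two moves on each symbol, numbered $0$ and $1$. Each move shifts the head left or right.

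The \emph{content} of a cell consists of a tape symbol, a signal from the left and a signal from the right. A signal is a state or the blank $-$. An array of contents encodes a configuration if exactly one of its signals is a state; that signal gives the current state and the position of the head. Represent the values of the three components by formulas $\mathit{Sym}_s$, $\mathit{Left}_o$ and $\mathit{Right}_o$. These are satisfiable Boolean formulas, in separate new variables for each component, and mutually exclusive within a component.

Let $y$ be a content with at most one state. Let $\mathrm{out}(y,e)=(s,o_+,o_-)$ give the symbol left in the cell and the signals sent to the right and to the left under move $e$. If $y$ has no state or a halting state, the symbol is unchanged and both signals are blank.

Let $F=\{\mathrm{id},+1,-1\}$, with arithmetic modulo $2^n$. For $e\in\{0,1\}$ take copies $\Link^e$ and $\mathsf Q^e_f$ that use disjoint sets of variables $c_{f,i,b}$. Put
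\[
\mathit{Out}^e(s,o_+,o_-)=\mathsf Q^e_{\mathrm{id}}\mathit{Sym}_s\land\mathsf Q^e_{+1}\mathit{Left}_{o_+}\land\mathsf Q^e_{-1}\mathit{Right}_{o_-}.
\]
Let $\mathit{Cell}$ say, for each content $y$ with at most one state, that content $y$ implies:
\begin{itemize}
\item $\bot$, if $y$ has a rejecting state;
\item $\bigvee_{e'}\bigwedge_e\mathit{Out}^e(\mathrm{out}(y,e'))$, if $y$ has an existential state;
\item $\bigwedge_e\mathit{Out}^e(\mathrm{out}(y,e))$, in all other cases.
\end{itemize}
Let $\mathit{Init}$ be a Boolean formula that specifies the initial content as a function of the index. Let $r$ be a new propositional variable and let $\eta$ be the sum of all group variables used. Consider
\[
r\land\B{g}^n\mathit{Init}\land\B{\eta^*}\bigl(r\to\Tree\land\Link^0(r)\land\Link^1(r)\land\B{g}^n\mathit{Cell}\bigr).
\]
This is a CK-formula of polynomial size with one occurrence of ${}^*$.

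Suppose that the machine accepts. Take an intended model with one tree for each node of an accepting computation tree, and let $r$ hold exactly at the roots. The links of a universal configuration lead to its two successors. Both links of an existential configuration lead to the chosen successor. Both links of a halting configuration lead to an additional array with the same symbols and blank signals, which is linked to itself. The formula holds at the initial root.

Conversely, suppose that the formula holds at $t_0$. Say that $t$ \emph{displays} an array if $t\in(U_\eta)^*(t_0)$, $r$ holds at $t$, and for each $j$ every $j$-cell of $t$ has the $j$th content of the array. Then $t_0$ displays the initial configuration. We show that every displayed configuration leads to acceptance, by induction on the height of its computation tree.

Its state is not rejecting, since Lemma~\ref{lem:link} provides a cell at the head position and that cell satisfies $\mathit{Cell}$. If the state is universal, apply Lemma~\ref{lem:link} to $\Link^e$ for each $e$. The cells $z_j$, $z_{j-1}$ and $z_{j+1}$ determine the three components of every $j$-cell of $t'$, so $t'$ displays the successor under move $e$. If the state is existential, apply the lemma to $\Link^0$. The cell $z_j$ at the head position satisfies the disjunct for some move $e'$, and the outputs of the other cells do not depend on the move. So $t'$ displays the successor under $e'$. In both cases the induction hypothesis applies. Hence the machine accepts.\qed

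\end{document}
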